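# Noise Amplification in Chebyshev Greedy Algorithms: A Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $R=\log p/n$, let $r\in[1,\infty)$ be the sparsity level, and let $1/\kappa$ bound the curvature of the risk from below. Under a uniform version of the conditions of Chen, Dai and Ing, the Lasso has excess risk $O_p(\kappa^{1-1/r}R^{1-1/2r})$. We show that for the Chebyshev greedy algorithm (CGA), $R$ must be replaced by $\kappa R$.

For $p\ge n$, $\kappa$ above a constant and $\kappa^3R\to0$, we construct i.i.d. heteroscedastic least squares and Huber regression models satisfying these conditions. In them, CGA with unconstrained refitting selects no relevant variable in $O(R^{-1/2})$ iterations. Every estimator supported on its selections has excess risk at least of order $\kappa^{1-1/r}(\kappa R)^{1-1/2r}$. CGA+HDAIC attains this order for least squares with sub-Gaussian design. With $\ell_1$-constrained refitting, the same worst-case order is exact over smooth convex losses when $r>1$ and $\kappa=o(R^{-(r-1)/(6r-3)})$.

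**Keywords:** Chebyshev greedy algorithm, orthogonal matching pursuit, lower bound, Lasso, heteroscedasticity, weak sparsity

## 1. Introduction

Greedy selection and $\ell_1$ penalization are two standard ways to fit a sparse model with many predictors. Let $(y_i,x_i)$, $i=1,\dots,n$, be i.i.d. with $x_i\in\mathbb R^p$, and let $\ell_n(\beta)$ be a convex, differentiable empirical loss. Write $\ell=\mathrm E\,\ell_n$ for the risk, $\beta^*$ for its minimizer, and

$$\mathcal E(\beta)=\ell(\beta)-\ell(\beta^*),\qquad R=\frac{\log p}{n}.$$

Chen, Dai and Ing (henceforth CDI) extend the work of Ing (2020) to such losses. They show that CGA, stopped by a high-dimensional Akaike criterion (HDAIC), has excess risk $O_p(R^{1-1/2r})$ at sparsity level $r$. This is also the rate of the Lasso (Negahban et al., 2012).

Two features of their theory lead to our question. First, it controls sampling error only through the largest coordinate of $\nabla\ell_n-\nabla\ell$, so the covariance of the score need not resemble the Hessian. Second, it uses a Condition (C), with constant $M_3$, to limit how much of this error a refit passes on to the unselected variables. Their proof allows the error to grow by a factor $M_3+1$. Can random noise really be amplified in this way, step after step?

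We show that it can, by a factor as large as the order of $\sqrt\kappa$, where $1/\kappa$ bounds the smallest eigenvalue of the Hessian from below. Put

$$\Phi=\kappa^{1-1/r}R^{1-1/2r},\qquad \Psi=\kappa^{1-1/r}(\kappa R)^{1-1/2r}.\tag{1}$$

The Lasso has excess risk $O_p(\Phi)$. For $p\ge n$, $\kappa$ above a constant, $\kappa^3R\to0$ and $O(R^{-1/2})$ iterations, we prove the following.

- With unconstrained refitting, CGA can incur excess risk of order $\Psi$. No stopping rule, trimming or re-estimation on the selected variables avoids this. The order is exact for least squares with sub-Gaussian design.
- With refitting over an $\ell_1$ ball, $\Psi$ is the exact worst-case order under the best stopping rule, provided $r>1$ and $\kappa=o(R^{-(r-1)/(6r-3)})$.

Thus CGA can lose a factor $\kappa$ in effective sample size. For example, take $r=1$ and $\kappa=R^{-a}$ with $0<a<1/3$. The Lasso keeps the rate $R^{1/2}$, while unconstrained CGA falls to $R^{(1-a)/2}$.

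The construction arranges irrelevant variables in a chain of levels, each containing many near copies of one variable. From each level CGA picks a copy with a large noise score. Refitting adds up these scores and passes the sum to the next level, whose gradient then exceeds that of every relevant variable.

### 1.1 Organization and Notations

Section 2 states the procedures and conditions. Section 3 gives upper bounds, Section 4 proves the lower bound, and Section 5 compares it with earlier work. Technical lemmas are in the Appendix.

We write $\|v\|_H^2=v^\top Hv$, and $v(J)$ for the subvector indexed by $J$. "With high probability" means with probability tending to one. Positive constants $c,C$ may change from line to line, but never depend on $n$, $p$, $\kappa$ or the parameter $\Lambda$ of Section 4. Throughout, $p\ge n$, $R\to0$, $\kappa\ge1$, and $n$ is sufficiently large.

## 2. Methodology

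Let $\mathbb B=\{\beta:\|\beta\|_1\le M_1\}$ and $K_n=\lceil K_0R^{-1/2}\rceil$, where $K_0\ge1$ is fixed. Starting from $\hat J_0=\emptyset$ and $\hat\beta_0=0$, CGA computes, for $1\le m\le K_n$,

$$\hat j_m\in\arg\max_j|\nabla_j\ell_n(\hat\beta_{m-1})|,\qquad \hat J_m=\hat J_{m-1}\cup\{\hat j_m\},$$

and a minimizer $\hat\beta_m$ of $\ell_n$ among vectors supported on $\hat J_m$. The *free* CGA imposes no further restriction, as in Algorithm 1 of CDI. The *constrained* CGA minimizes within $\mathbb B$, as in their analysis. Our results hold however ties are broken.

HDAIC chooses $\hat m$ to minimize $\ell_n(\hat\beta_m)+\omega|\hat J_m|R$ over $1\le m\le K_n$. Let $\beta_J$ minimize $\ell$ among vectors of $\mathbb B$ supported on $J$. We use the following conditions.

**(B1)** On $\mathbb B$, $\ell$ is twice continuously differentiable, $\nabla^2\ell\succeq\kappa^{-1}I$ and $\max_j\nabla^2_{jj}\ell\le M_2$.

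**(B2)** For some $r\in[1,\infty)$ and all $J$, $\|\beta^*(J)\|_1\le C_r\|\beta^*(J)\|_2^{2\vartheta}$, where $\vartheta=(r-1)/(2r-1)$.

**(B3)** $\|\beta^*\|_1\le M_1/2$, and $\|\beta_J\|_1\le M_1/2$ whenever $|J|\le K_n$.

**(U)** With high probability, $\sup_{\beta\in\mathbb B}\|\nabla\ell_n(\beta)-\nabla\ell(\beta)\|_\infty\le\lambda:=s_0\sqrt R$.

**Remark 2.1** Condition (B1) is the form in which CDI verify their (A3) and (A4), with their $\delta$ equal to $1/\kappa$. Condition (B2) is their (A2), and (B3) is a quantitative form of their (A1). Their (U) also bounds $\ell_n(\beta^*)-\ell(\beta^*)$. That part becomes trivial on subtracting the loss at $\beta^*$, which changes no procedure.

When $\ell$ is quadratic on $\mathbb B$ with Hessian $H$, their Conditions (C) and (C\*) both reduce to

**(C)** $\|H_{JJ}^{-1}H_{Ji}\|_1\le M_3$ for all $|J|\le K_n$ and $i\notin J$.

For least squares we also use the sub-Gaussian condition

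**(G)** $\mathrm E\exp(x^\top v)\le\exp\{M_0\,\mathrm E(x^\top v)^2\}$ for all $v$.

## 3. Convergence Rates under Weak Sparsity

### 3.1 Convergence Rate of CGA+HDAIC

The next proof applies the recursion in Theorem 3.1 of CDI to the sample loss, which makes Condition (C) unnecessary.

**Theorem 3.1** *Assume (B1)–(B3), (U) and $\kappa^3R\le1$. Let $\omega=\omega_0\kappa$ for a constant $\omega_0\ge s_0^2$. Then $\mathcal E(\hat\beta_{\hat m})\le C\Psi$ with high probability in each of the following cases:*

*(i) CGA is constrained and $\Psi=o(\sqrt R)$;*

*(ii) CGA is free, the loss is squared error, and (G) holds.*

**Proof** Write $F_m=\ell_n(\hat\beta_m)-\ell_n(\beta^*)$, $\mathcal E_m=\mathcal E(\hat\beta_m)$, $g_m=\|\nabla\ell_n(\hat\beta_m)\|_\infty$ and $L_m=\|\beta^*(\hat J_m^c)\|_1$. The number $\Psi/(\kappa R)=\kappa(\kappa^3R)^{-1/2r}$ lies in $[1,R^{-1/2}]$. Its ceiling $m_0$ therefore satisfies $m_0\le K_n$ and $m_0\kappa R\le2\Psi$.

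**Step 1: Basic inequalities.** With high probability,

$$F_m\ge\tfrac34\mathcal E_m-\lambda\|\hat\beta_m-\beta^*\|_1\qquad(m\le K_n),\tag{2}$$

and, for $m<m_0$,

$$\nabla_{\hat J_m}\ell_n(\hat\beta_m)=0,\qquad F_{m+1}\le F_m-\frac{g_m^2}{22M_2}\ \text{ if }g_m\ge4\lambda.\tag{3}$$

In case (i), (2) follows by integrating (U) along a segment. Lemma 7.1 gives (3), because $m_0\kappa\lambda\le2s_0\Psi/\sqrt R\to0$.

In case (ii), apply facts (F1) and (F2) of the Appendix to every subspace spanned by $\beta^*$ and $K_n$ coordinate vectors. Since $K_n\log p=o(n)$, with high probability $n^{-1}\sum_i(x_i^\top v)^2$ lies between $3/4$ and $5/4$ times its mean on all these subspaces. Both (2) and (3) then follow by expanding the quadratic $\ell_n$.

**Step 2: Variance analysis.** By (B1) and (B2), $\|\hat\beta_m-\beta^*\|_2^2\le2\kappa\mathcal E_m$ and $L_m\le C_r(2\kappa\mathcal E_m)^\vartheta$. Young's inequality gives

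$$\lambda\|\hat\beta_m-\beta^*\|_1\le\lambda(2|\hat J_m|\kappa\mathcal E_m)^{1/2}+\lambda L_m\le\tfrac58\mathcal E_m+|\hat J_m|\kappa\lambda^2+C\Phi .$$

Hence, by (2),

$$\mathcal E_m/8\le F_m+|\hat J_m|\kappa\lambda^2+C\Phi\qquad(m\le K_n).\tag{4}$$

**Step 3: Bias analysis.** We claim that $F_{m_0}\le C\Psi$. Suppose $F_{m_0}>C'\Psi$ for a large constant $C'$. Since $F_m$ is nonincreasing, (4) gives $\mathcal E_m\le9F_m$ for $m\le m_0$. Convexity and (3) give $F_m\le g_mL_m$ for $m<m_0$, so

$$g_m\ge c\kappa^{-\vartheta}F_m^{1-\vartheta}\ge c\,C'^{\,1-\vartheta}\sqrt{\kappa R}\ge4\lambda .$$

By (3), $F_{m+1}\le F_m\{1-c\kappa^{-2\vartheta}F_m^{1/(2r-1)}\}$. Thus $F_m^{-1/(2r-1)}$ increases by at least $c\kappa^{-2\vartheta}$ at each step, and

$$F_{m_0}\le C\kappa^{2r-2}m_0^{1-2r}\le C\Psi .$$

This proves the claim. Finally, (4) and the definition of $\hat m$ yield

$$\mathcal E_{\hat m}/8\le F_{m_0}+\omega m_0R+C\Phi\le C\Psi.\qquad\blacksquare$$

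### 3.2 Convergence Rate of the Lasso

The following benchmark is essentially due to Negahban et al. (2012). We include the proof under our conditions.

**Proposition 3.2** *Assume (B1)–(B3) and (U), and let $\tilde\beta$ minimize $\ell_n(\beta)+2\lambda\|\beta\|_1$ over $\mathbb B$. With high probability, $\mathcal E(\tilde\beta)\le C\Phi$ and $\|\tilde\beta\|_1\le3\|\beta^*\|_1$.*

**Proof** Applying (B2) to $\{j:|\beta_j^*|\le t\}$ shows that these coordinates have $\ell_1$ norm at most $Ct^{1-1/r}$. Summing over dyadic ranges then shows that at most $Ct^{-1/r}$ coordinates exceed $t$ in absolute value.

With $\Delta=\tilde\beta-\beta^*$, optimality and (U) give

$$0\le\mathcal E(\tilde\beta)\le\lambda\|\Delta\|_1+2\lambda(\|\beta^*\|_1-\|\tilde\beta\|_1)\le3\lambda\sum_j\min(|\Delta_j|,|\beta_j^*|).$$

The first two inequalities imply the norm bound. The last expression is at most $C\lambda\{t^{-1/r}\kappa\,\mathcal E(\tilde\beta)\}^{1/2}+C\lambda t^{1-1/r}$. Take $t=\kappa\lambda$. $\blacksquare$

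## 4. Lower Bound for CGA

We consider $\ell_n(\beta)=n^{-1}\sum_i\gamma(y_i-x_i^\top\beta)$ for two losses. The squared loss is $\gamma(e)=e^2$. The Huber loss is $\gamma(e)=e^2$ for $|e|\le5$ and $\gamma(e)=10|e|-25$ otherwise.

**Theorem 4.1** *Fix $r\in[1,\infty)$ and $K_0\ge1$. There are an absolute constant $s_0$ and positive constants $\Lambda_0=\Lambda_0(K_0)$ and $c=c(r,K_0)$ with the following property. Let $p,\kappa,\Lambda$ depend on $n$, with*

$$p\ge n,\qquad\Lambda_0\le\Lambda\le\sqrt\kappa,\qquad\kappa^3R\to0 .$$

*For each of the two losses there is an i.i.d. model $y=x^\top\beta^*+\varepsilon$, with $|x_j|\le3$ and $\varepsilon$ symmetric given $x$, such that:*

*(i) Conditions (B1)–(B3), (U) and (C) hold with $M_1=C_r=1$, $M_2=3$ and $M_3=7\Lambda$. For the squared loss, (G) holds with $M_0=1$.*

*(ii) With high probability, the free CGA selects no relevant variable in $K_n$ iterations, and every $\beta$ supported on $\hat J_{K_n}$ satisfies*

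$$\mathcal E(\beta)\ge c\,\kappa^{1-1/r}(\Lambda^2R)^{1-1/2r}.\tag{5}$$

*For $\Lambda=\sqrt\kappa$ the right side is $c\Psi$.*

*(iii) If $\Lambda=\sqrt\kappa$, $r>1$ and $\kappa=o(R^{-(r-1)/(6r-3)})$, then with high probability the constrained CGA satisfies $\min_{m\le K_n}\mathcal E(\hat\beta_m)\ge c\Psi$.*

**Remark 4.1** For $\Lambda=\sqrt\kappa$, part (ii) matches Theorem 3.1(ii), and part (iii) matches Theorem 3.1(i). On the same data the Lasso has excess risk at most $C\Psi/\kappa^{1-1/2r}$. Its constraint is inactive, because the models have $\|\beta^*\|_1\le1/4$.

### 4.1 The Models

Lemmas 7.2 and 7.3 fix an absolute constant $s_0\ge1$, and constants $\eta\in(0,1/4]$ and $\sigma\in(0,1]$ that depend only on $K_0$. Put

$$q=\lceil p^\eta\rceil,\qquad\nu=\frac{\sqrt{\eta R}}6,\qquad D=\frac\lambda\nu=\frac{6s_0}{\sqrt\eta},\qquad\Lambda_0=80D,$$

$$\tau=\frac1\Lambda,\qquad\alpha=\frac1{16D},\qquad A=\frac{\Lambda^2\nu}2,\qquad b=\frac{\kappa\Lambda\nu}{16},\qquad k=\Big\lfloor\frac{b^{-1/r}}{16}\Big\rfloor .$$

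Since $\nu\le b\to0$, we have $k\to\infty$ and $k\le CR^{-1/2}$.

The predictors consist of one *starter pair*, $k$ *hidden pairs* and $p-2k-2$ *chain variables*. The chain variables are divided into levels $1,\dots,T$ of size $q$, the last possibly smaller. Since $p\ge n$ and $\eta\le1/4$, the first $K_n$ levels are full.

Let $u_t,w_t,u_l',z_j$ be independent uniform random signs. Each predictor has a common part $x_j^\circ$, a scale $\tau_j$ and a coefficient $\beta_j^*$.

| Predictor $j$ | $x_j^\circ$ | $\tau_j$ | $\beta_j^*$ |
|---|---|---|---|
| in level $t$ | $u_{t-1}-u_t+\tau w_t$ | $\tau$ | $0$ |
| in the starter pair | $\alpha u_0\pm d_0u_0'$ | $\tau$ | $A/(2\alpha)$ |
| in hidden pair $l$ | $\pm d_1u_l'$ | $\kappa^{-1/2}$ | $b$ |

Here $d_0^2=2+\tau^2-\alpha^2$ and $d_1^2=2+2\tau^2-\kappa^{-1}$. Define

$$H=\operatorname{Cov}(x^\circ)+\operatorname{diag}(\tau_j^2).$$

Then $H\succeq\kappa^{-1}I$, and every diagonal entry equals $2+2\tau^2$.

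Each observation is *regular* or *contaminated*, with probability $1/2$ each. Given its type, $\varepsilon$ is independent of $x$ and has any symmetric law obeying the bound below.

| Loss | Regular | Contaminated |
|---|---|---|
| squared | $x_j=x_j^\circ$, $\ \lvert\varepsilon\rvert\le\sigma$ | $x_j=\tau_jz_j$, $\ \Lambda\le\lvert\varepsilon\rvert\le2\Lambda$ |
| Huber | $x_j=x_j^\circ+\tau_jz_j$, $\ \lvert\varepsilon\rvert\le\sigma$ | $x_j=z_j$, $\ 4\Lambda^2\le\lvert\varepsilon\rvert\le8\Lambda^2$ |

Lemma 7.2 shows that in both models $\mathcal E(\beta)=\frac12\|\beta-\beta^*\|_H^2$ on $\mathbb B$.

The matrix $H$ is block diagonal. Each hidden pair is one block, and the starters and the chain form the *main block*. For a vector $v$, let $S_t$ be the sum of its coordinates in level $t$, and let $v_\pm$ be its starter coordinates. Set $S_0=-\alpha(v_++v_-)$ and $S_{T+1}=0$. Then

$$\begin{aligned}(Hv)_j&=(2+\tau^2)S_t-S_{t-1}-S_{t+1}+\tau^2v_j\qquad(j\text{ in level }t),\\(Hv)_\pm&=\alpha(S_1-S_0)\pm d_0^2(v_+-v_-)+\tau^2v_\pm .\end{aligned}\tag{6}$$

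If $v$ is supported on the main block, then

$$\|v\|_H^2=\sum_{t=0}^T(S_{t+1}-S_t)^2+\tau^2\sum_{t=1}^TS_t^2+d_0^2(v_+-v_-)^2+\tau^2\|v\|_2^2 .\tag{7}$$

A *path of length $m$* is a set consisting of one variable from each of the levels $1,\dots,m$.

### 4.2 The Population CGA with a Perturbed Gradient

We first replace $\ell_n$ by $\frac12\|\beta-\beta^*\|_H^2-\xi^\top\beta$ for a fixed vector $\xi$. Let $\bar\beta$ minimize this function among vectors supported on $J$, and let $\bar\psi=\xi-H(\bar\beta-\beta^*)$ be the negative gradient there. Put

$$G_m=A\max\Big\{\frac1{m+1},\,\tau\Big\}\ \ge\ \frac{\Lambda\nu}2\ \ge\ 40\lambda .\tag{8}$$

We use the discrete maximum principle. Suppose $a>0$, $(2+a)f_t\le f_{t-1}+f_{t+1}$ in the interior of an integer interval, and $f\le0$ at its endpoints. Then $f\le0$ throughout, since the inequality fails at a positive maximum.

**Lemma 4.2** *Suppose $\|\xi\|_\infty\le\lambda$. Let $J$ be a path of length $0\le m<K_n$ with $\xi_j\ge\nu$ for all $j\in J$. Then there is a number $\theta_m\ge G_m$ such that $\bar\psi_j=\theta_m+\xi_j$ for $j$ in level $m+1$. For every other $j$, $|\bar\psi_j|\le G_m/4$.*

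**Proof** Write $J=\{j_1,\dots,j_m\}$ in order of level, and let $\theta_t$ be the sums $S_t$ for $v=\bar\beta-\beta^*$. Then $\theta_0=A$, and $\theta_t=0$ for $t>m$. By (6), the equations $\bar\psi(J)=0$ read

$$(2+2\tau^2)\theta_t-\theta_{t-1}-\theta_{t+1}=\xi_{j_t}\in[2\tau^2A,\ 2\tau^2DA],\qquad1\le t\le m.$$

Let $\rho\in[1/2,1)$ solve $\rho+\rho^{-1}=2+2\tau^2$. Then $1-\rho=\tau\sqrt{2\rho}\in[\tau,2\tau]$. Put

$$h_t=\frac{\rho^{-t}-\rho^t}{\rho^{-m-1}-\rho^{m+1}} .$$

The maximum principle gives

$$A(1-h_t)\le\theta_t\le DA-(D-1)A\rho^t,\qquad0\le t\le m+1.$$

We have $h_m\le\rho$, and convexity gives $h_t\le t/(m+1)$. Consequently,

$$\theta_m\ge G_m,\qquad|A-\theta_1|\le2DG_m,\qquad0\le\tau^2\theta_t\le\lambda/2 .$$

By (6), $\bar\psi_j=\theta_m+\xi_j$ in level $m+1$. The other coordinates outside $J$ are as follows.

- In a level $t\le m$, $|\bar\psi_j|=|\xi_j-\xi_{j_t}+\tau^2\theta_t|\le3\lambda$.
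- In a level $t>m+1$, $|\bar\psi_j|=|\xi_j|\le\lambda$.
- For a starter, $|\bar\psi_j|=|\xi_j+\alpha(A-\theta_1)+4\lambda|\le G_m/8+5\lambda$.
- For a hidden variable, $|\bar\psi_j|=|\xi_j+b/\kappa|\le G_m/8+\lambda$.

By (8), each bound is at most $G_m/4$. $\blacksquare$

### 4.3 The Sample CGA

From now on let $\xi=-\nabla\ell_n(\beta^*)$, and define the remainder

$$\operatorname{rem}(\beta)=\nabla\ell_n(\beta)+\xi-H(\beta-\beta^*).$$

By Lemma 7.3, the following hold with high probability, simultaneously for all paths $J$ of length at most $K_n$.

**(E1)** $\|\xi\|_\infty\le\lambda$, and each level $t\le K_n$ contains some $j$ with $\xi_j\ge2\nu$.

**(E2)** $|\xi^\top\beta|\le\Lambda\sqrt\nu\,\|\beta\|_H$ for all $\beta$ supported on $J$.

**(E3)** $|v^\top\operatorname{rem}(\beta)|\le\Lambda\nu\|v\|_H/16$ whenever $\beta$ is supported on $J$, $\|\beta\|_H\le3\Lambda\sqrt\nu$, and $v$ has at most two nonzero coordinates outside $J$.

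**Proof of Theorem 4.1** Part (i) is Lemma 7.2. For the rest, work on the event where (U) and (E1)–(E3) hold. We show by induction that for the free CGA,

$$\hat J_m\text{ is a path of length }m,\qquad\xi_j\ge\nu\ \text{ for all }j\in\hat J_m.\tag{9}$$

This is trivial for $m=0$. Assume it for some $m<K_n$, and write $J=\hat J_m$.

**Step 1: Locating the refit.** Lemma 7.2 gives $\|\beta^*\|_H\le\Lambda\sqrt\nu$. If $\beta$ is supported on $J$ and $\|\beta\|_H=3\Lambda\sqrt\nu$, then (E2) and (E3) give

$$\beta^\top\nabla\ell_n(\beta)\ge\|\beta\|_H\big(\|\beta\|_H-\|\beta^*\|_H-\Lambda\sqrt\nu-\Lambda\nu/16\big)>0 .$$

By convexity, minimizers on $J$ exist and all lie inside this sphere. So (E3) applies at $\hat\beta_m$.

**Step 2: Comparing the gradients.** Let $\hat\psi=-\nabla\ell_n(\hat\beta_m)$, and let $\bar\beta,\bar\psi$ be as in Lemma 4.2. Both $\hat\psi$ and $\bar\psi$ vanish on $J$, and

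$$\hat\psi-\bar\psi=H(\bar\beta-\hat\beta_m)-\operatorname{rem}(\hat\beta_m).$$

Take $v$ with at most two nonzero coordinates. Let $\tilde v$ be $v$ minus its $H$-orthogonal projection onto the vectors supported on $J$. Then $\tilde v^\top H(\bar\beta-\hat\beta_m)=0$ and $\|\tilde v\|_H\le\|v\|_H$. Therefore

$$|v^\top(\hat\psi-\bar\psi)|=|\tilde v^\top(\hat\psi-\bar\psi)|=|\tilde v^\top\operatorname{rem}(\hat\beta_m)|\le\Lambda\nu\|v\|_H/16 .\tag{10}$$

**Step 3: The next selection.** Each coordinate vector has $\|e_j\|_H\le2$, so (8) and (10) give $|\hat\psi_j-\bar\psi_j|\le G_m/4$. By Lemma 4.2,

$$\hat\psi_j>G_m/2\ \text{ in level }m+1,\qquad|\hat\psi_j|\le G_m/2\ \text{ elsewhere}.\tag{11}$$

Hence $j=\hat j_{m+1}$ lies in level $m+1$ and maximizes $\hat\psi$ there. By (E1), some $j'$ in that level has $\xi_{j'}\ge2\nu$. By (7), $\|e_j-e_{j'}\|_H\le\sqrt2\,\tau$. So (10) yields

$$\xi_j-\xi_{j'}=\bar\psi_j-\bar\psi_{j'}\ge\hat\psi_j-\hat\psi_{j'}-\nu\ge-\nu .$$

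Thus $\xi_j\ge\nu$, which completes the induction.

**Step 4: The excess risk.** Let $\beta^\dagger$ be $\beta^*$ with its hidden coordinates set to zero. It is interior to $\mathbb B$, and $\nabla\ell(\beta^\dagger)$ vanishes on the main block. By convexity, $\beta^\dagger$ minimizes $\ell$ among all vectors supported on that block. By (9), every $\beta$ supported on $\hat J_{K_n}$ therefore satisfies

$$\mathcal E(\beta)\ge\mathcal E(\beta^\dagger)=\frac{kb^2}\kappa\ge\frac{b^{2-1/r}}{32\kappa}.\tag{12}$$

This gives (5) and proves (ii).

**Step 5: The constrained CGA.** The assumptions of (iii) give $\kappa\Psi=o(\sqrt R)$. Let $m_1=\lfloor1/(4\kappa\lambda)\rfloor\le K_n$. By Lemma 7.1, the first $m_1$ constrained iterations are also free iterations. So $\mathcal E(\hat\beta_m)\ge c\Psi$ for $m\le m_1$.

By (8), (11) and Lemma 7.1, each of these iterations lowers $\ell_n$ by at least $c\kappa R$. The total decrease is at least $c\sqrt R$. On the other hand, (U) and (13) below give

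$$\ell_n(0)-\ell_n(\beta^*)\le A^2+kb^2/\kappa+\lambda b^{1-1/r}\le C\Psi+\lambda b^{1-1/r}=o(\sqrt R),$$

where we used $\kappa^2R\le\Psi$ and $r>1$. Hence $\ell_n(\hat\beta_m)-\ell_n(\beta^*)\le-c\sqrt R$ for all $m\ge m_1$.

By (U), this forces $\|\hat\beta_m-\beta^*\|_1\ge c$. The vector $\hat\beta_m-\beta^*$ has at most $K_n+2k+2\le CR^{-1/2}$ nonzero coordinates. Therefore

$$\mathcal E(\hat\beta_m)\ge\frac{\|\hat\beta_m-\beta^*\|_2^2}{2\kappa}\ge\frac{c\sqrt R}\kappa\ge c\Psi\qquad(m_1\le m\le K_n).\qquad\blacksquare$$

## 5. Some Comparisons with Existing Results

Lemma 8.3 of CDI bounds the gradient error after a refit by $(M_3+1)\lambda$. With constants tracked, their inequality (24) turns this into a bias term of order

$$\kappa^{1-1/r}\{(M_3+1)^2R\}^{1-1/2r}.$$

Theorem 4.1(ii) shows that the free CGA really incurs such a term for every $M_3\in[7\Lambda_0,7\sqrt\kappa]$. In the ranges of Theorem 3.1, a larger $M_3$ does no further harm. For fixed $\kappa$, our results agree with their rate in $n$ and $p$.

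The closest earlier lower bound is that of Somani, Gupta, Jain and Netrapalli (2018), which also uses nearly collinear irrelevant columns. For $s$-sparse least squares with homoscedastic noise, they show that the prediction error of orthogonal matching pursuit has order $s\kappa R$, up to logarithmic factors. That is the order of the usual Lasso bound. Our models have $s=2k+2$, and for $\Lambda=\sqrt\kappa$ the bound (12) has order $s\kappa^2R$.

The factor $\kappa^2$ appears, with an extra logarithm, in the upper bound of Zhang (2011) when the gradient noise is controlled only in the supremum norm. We know of no earlier lower bound showing that i.i.d. data can produce the second factor of $\kappa$.

Tridiagonal quadratics are classical hard instances for first-order methods (Nesterov, 2004), where they slow the spread of a signal. Here the chain accumulates noise, and the greedy choice among copies gives the noise terms a common sign.

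## 6. Conclusions

In the ranges stated in Theorems 3.1 and 4.1, the worst-case excess risk of CGA is the Lasso bound with $n/\kappa$ in place of $n$. HDAIC already attains this order, so a better stopping rule cannot close the gap.

The examples rely on a mismatch between the score covariance and the Hessian. In the least squares model, each score coordinate is bounded but the error variance has order $\Lambda^2$. In both models the largest eigenvalue of $H$ is unbounded, as CDI allow. We make no lower-bound claim for correctly specified likelihoods, for nonsmooth losses, or beyond $O(R^{-1/2})$ iterations.

## 7. Appendix

We use three standard facts. For the first two see Vershynin (2018, Sections 2.8, 4.2 and 4.4). The third is Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1).

**(F1)** Let $f_i$ be i.i.d. with $\mathrm Ef_i^2=1$ and $\mathrm Ee^{sf_i}\le e^{Ms^2}$ for all $s$. Then $P(|n^{-1}\sum_if_i^2-1|>t)\le2e^{-c(M)nt^2}$ for $0<t\le1$.

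**(F2)** The unit sphere of a $d$-dimensional Euclidean space has a $1/4$-net of at most $9^d$ points. The norm of a symmetric bilinear form is at most twice the maximum absolute value of its quadratic form on the net. The convex hull of the net contains the ball of radius $1/2$.

**(F3)** There are absolute constants $C',c'>0$ with the following property. If $X_i$ are independent and centered, $|X_i|\le a$, $V=\sum_i\mathrm EX_i^2$ and $C'\sqrt V\le t\le c'V/a$, then $P(\sum_iX_i>t)\ge e^{-t^2/V}$.

### 7.1 Some Lemmas

**Lemma 7.1** *Assume (B1), (B3) and the event in (U). If $m\le K_n$ and $m\kappa\lambda\le M_1/4$, then the constrained iterate $\hat\beta_m$ is also a free minimizer on $\hat J_m$. If moreover $g=\|\nabla\ell_n(\hat\beta_m)\|_\infty\ge4\lambda$, the next iteration lowers $\ell_n$ by at least $g^2/(22M_2)$.*

**Proof** Let $J=\hat J_m$ and $d=\hat\beta_m-\beta_J$. We have $\nabla_J\ell(\beta_J)=0$ and $\nabla\ell_n(\hat\beta_m)^\top d\le0$. Thus

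$$\|d\|_2^2/\kappa\le\nabla\ell(\hat\beta_m)^\top d\le\lambda\|d\|_1 .$$

Since $\|d\|_1^2\le m\|d\|_2^2$, it follows that $\|d\|_1\le m\kappa\lambda$. So $\|\hat\beta_m\|_1\le3M_1/4$, and the first claim follows by convexity.

All entries of $\nabla^2\ell$ are bounded by $M_2$, so $g\le\lambda+5M_1M_2/4$. If $g\ge4\lambda$, then $t=g/(8M_2)\le M_1/4$. Move a distance $t$ downhill along the selected coordinate. The segment stays in $\mathbb B$, and the slope of $\ell_n$ on it is at most $-g+2\lambda+M_2t\le-3g/8$. The decrease is at least $3g^2/(64M_2)\ge g^2/(22M_2)$. $\blacksquare$

For the models of Section 4.1, set $\tilde x=\sqrt2\,x$, except that $\tilde x=0$ for contaminated observations in the Huber model. Let $\hat H=n^{-1}\sum_i\tilde x_i\tilde x_i^\top$. In both models $\mathrm E\hat H=H$. Given the type, $\tilde x^\top v$ is a weighted sum of independent signs with variance at most $2\|v\|_H^2$. Hence $\mathrm E\exp(\tilde x^\top v)\le\exp(\|v\|_H^2)$.

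**Lemma 7.2** *In both models, $\mathcal E(\beta)=\frac12\|\beta-\beta^*\|_H^2$ on $\mathbb B$, Theorem 4.1(i) holds, and*

$$\|\beta^*\|_1\le\tfrac14b^{1-1/r}\le\tfrac14,\qquad\|\beta^*\|_H^2\le2A^2+2kb^2/\kappa\le\Lambda^2\nu .\tag{13}$$

**Proof**

**Step 1: Sparsity.** There are $s=2k+2\le b^{-1/r}/4$ nonzero coefficients. Each is at most $b$, because $A/(2\alpha)=4D\Lambda^2\nu$ and $\kappa\Lambda\ge80D\Lambda^2$. This gives the first part of (13). It also gives (B2), since

$$\|\beta^*(J)\|_1\le\sqrt s\,\|\beta^*(J)\|_2\le(s^rb)^{1/(2r-1)}\|\beta^*(J)\|_2^{2\vartheta}$$

and $s^rb\le1$. Next,

$$\|\beta^*\|_H^2=A^2+\frac{\tau^2A^2}{2\alpha^2}+\frac{2kb^2}\kappa .$$

The second part of (13) follows from $\tau\le\alpha$, $A\to0$ and $2kb\le1/4$.

**Step 2: Conditions (B1), (U) and (G).** Let $\beta\in\mathbb B$ and $\Delta=\beta-\beta^*$. Then $|x^\top\Delta|\le15/4$. In the Huber model, regular residuals therefore stay in the quadratic part of $\gamma$. Contaminated residuals stay in a linear part and keep their signs. So for both losses,

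$$\nabla\ell_n(\beta)=-\xi+\hat H\Delta,\qquad\nabla\ell(\beta)=H\Delta .$$

This gives the formula for $\mathcal E$ and (B1). The entries of $\xi$ and $\hat H-H$ are averages of centered i.i.d. variables bounded by absolute constants. Hoeffding's inequality and a union bound give (U) with an absolute $s_0\ge1$. For the squared loss, (G) is the bound stated before the lemma.

**Step 3: Condition (C).** Let $J$ be any set and $i\notin J$. If $i$ is hidden, its regression on $J$ has $\ell_1$ norm at most $1$.

Otherwise, let $v$ be $e_i$ minus its $H$-projection onto the vectors supported on $J$. It is supported on the main block. It is also the unique minimizer of $\|v\|_H$ among vectors supported on $J\cup\{i\}$ with $v_i=1$. In particular $\|v\|_H\le2$, so (7) gives $|v_+-v_-|\le2$.

We claim that $|S_t|\le1$ for all $t\ge0$. If $i$ is a starter, then already $|S_0|\le4\alpha\le1$. Truncate every $S_t$ to $[-1,1]$. The truncated sums can be realized by multiplying the $J$-coordinates of each level, and of the starter pair, by a factor in $[0,1]$. This includes a level containing $i$, where the truncated sum lies between $1$ and $S_t$. No term of (7) increases, so uniqueness proves the claim.

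Since $(Hv)_j=0$ on $J$, (6) shows that the $J$-coordinates within one level are equal. Let $t_0$ be the level of $i$, with $t_0=0$ for a starter. In any level $t\ne t_0$ these coordinates have the sign of $S_t$, so

$$(2+\tau^2)|S_t|\le|S_{t-1}|+|S_{t+1}| .$$

This is also true when the level misses $J$, as then $S_t=0$.

Let $\bar\rho\in[1/2,1)$ solve $\bar\rho+\bar\rho^{-1}=2+\tau^2$, so that $1-\bar\rho\ge\tau/2$. The maximum principle on $[0,t_0]$ and $[t_0,T+1]$ gives $|S_t|\le\bar\rho^{\,t}+\bar\rho^{\,|t-t_0|}$. Therefore

$$\|H_{JJ}^{-1}H_{Ji}\|_1\le\sum_{t\ge1}|S_t|+1+|v_+|+|v_-|\le6\Lambda+1+16D\le7\Lambda .$$

**Step 4: Condition (B3).** By Step 3 and linearity, the $H$-projection of $\beta^*$ onto any coordinate subspace has $\ell_1$ norm at most

$$2kb+7\Lambda A/\alpha\le\tfrac14+56s_0\sqrt{\kappa^3R}\le\tfrac12 .$$

This projection lies in $\mathbb B$, so it equals $\beta_J$. $\blacksquare$

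### 7.2 Uniform Bounds along the Chain

**Lemma 7.3** *There are $\eta$ and $\sigma$, depending only on $K_0$, for which (E1)–(E3) hold with high probability in both models.*

**Proof** For a path $J$ of length $K_n$ and two indices $j,j'$, let $W$ be the span of $\beta^*$, $e_j$, $e_{j'}$ and $\{e_l:l\in J\}$. Shorter paths are contained in these. Using the norm $\|\cdot\|_H$, take a net as in (F2) for each $W$, and one for the vectors supported on each $J$. The logarithm of the total number of net points is at most

$$\log\big(2q^{K_n}p^29^{K_n+3}\big)\le2K_0\eta\,n\sqrt R=12K_0\sqrt\eta\;n\nu .\tag{14}$$

Steps 1–3 show that each required bound fails at a given net point with probability at most $2e^{-c_0n\nu}$, where $c_0>0$ is absolute. Choose $\eta\le1/4$ so that $12K_0\sqrt\eta\le\min(c_0/2,1)$. By (14), all these bounds then hold together with high probability. This choice also gives $K_n\nu\le1$.

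**Step 1: Proof of (E2).** If $\beta$ is supported on the chain, then $\|\beta\|_2\le\Lambda\|\beta\|_H$. So in both models, given the type and the error, $\gamma'(\varepsilon)x^\top\beta$ is a weighted sum of independent signs with variance at most $100\Lambda^2\|\beta\|_H^2$. At a net point, Hoeffding's inequality gives

$$P\big(|\xi^\top\beta|>\Lambda\sqrt\nu/2\big)\le2e^{-c_0n\nu}.$$

Now (E2) follows from the convex hull property in (F2).

**Step 2: Proof of (E3) for the squared loss.** By (F1) with $t=\sqrt\nu/256$, and (F2),

$$|v^\top(\hat H-H)\Delta|\le\frac{\sqrt\nu}{128}\|v\|_H\|\Delta\|_H\qquad(v,\Delta\in W).\tag{15}$$

In (E3), $\Delta=\beta-\beta^*$ satisfies $\|\Delta\|_H\le4\Lambda\sqrt\nu$ by (13). So the right side of (15) is at most $\Lambda\nu\|v\|_H/32$. For the squared loss, $\operatorname{rem}(\beta)=(\hat H-H)\Delta$, which proves (E3).

**Step 3: Proof of (E3) for the Huber loss.** For $\beta$ as in (E3),

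$$\|\Delta\|_1\le\tfrac14+\sqrt{K_n}\,\Lambda\|\beta\|_H\le\tfrac14+3\Lambda^2 .$$

So contaminated residuals stay in a linear part of $\gamma$ and keep their signs. For a regular residual $e$,

$$|\gamma'(e)-2e|=2(|e|-5)_+\le\sqrt2\,(|\tilde x^\top\Delta|-1)_+ .$$

Define $Z(\Delta)=n^{-1}\sum_i(|\tilde x_i^\top\Delta|-1)_+^2$. The Cauchy–Schwarz inequality and (15) give

$$|v^\top\operatorname{rem}(\beta)|\le\big\{\Lambda\nu/32+2Z(\Delta)^{1/2}\big\}\|v\|_H .$$

It remains to show $Z(\Delta)\le(\Lambda\nu/64)^2$. Since $Z$ is convex, by (F2) it suffices to check this at the net points scaled to norm $8\Lambda\sqrt\nu$.

At such a point, $f=\tilde x^\top\Delta$ satisfies $\mathrm Ee^{sf}\le e^{\varsigma^2s^2/2}$ with $\varsigma^2=128\Lambda^2\nu$. This implies $\mathrm Ee^{f^2/(4\varsigma^2)}\le\sqrt2$. Since $(|f|-1)_+^2\le(f^2-1)_+$,

$$\mathrm E\exp\big\{(|f|-1)_+^2/(4\varsigma^2)\big\}\le1+\sqrt2\,e^{-1/(4\varsigma^2)}=1+o(\nu).$$

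The last equality holds because $\varsigma^2\le128\kappa\nu=O(R^{1/6})$. Markov's inequality now gives

$$P\big\{Z(\Delta)>(\Lambda\nu/64)^2\big\}\le\exp\{-2^{-21}n\nu+o(n\nu)\}\le2e^{-c_0n\nu}.$$

**Step 4: Proof of (E1).** The bound $\|\xi\|_\infty\le\lambda$ is (U) at $\beta^*$. Split $\xi=\xi^{\rm reg}+\xi^{\rm con}$ by type of observation. By Hoeffding's inequality, $\|\xi^{\rm reg}\|_\infty\le C\sigma\sqrt R$ with high probability, with $C$ absolute. Choose $\sigma$ so that this is at most $\nu$.

With high probability, at least $n/4$ observations are contaminated. Condition on such types and on the errors. For chain variables $j$, the sums $n\xi_j^{\rm con}$ are then independent. Each is a sum of independent signs with weights of absolute value in $[2,10]$, so its variance lies in $[n,100n]$. Since $n\nu^2\to\infty$ and $\nu\to0$, (F3) applies with $t=3n\nu$ and gives

$$P(\xi_j^{\rm con}>3\nu)\ge e^{-9n\nu^2}=p^{-\eta/4}.$$

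The probability that some level $t\le K_n$ contains no such $j$ is at most $K_n\exp(-p^{3\eta/4})\to0$. For each such $j$ we have $\xi_j\ge2\nu$. $\blacksquare$

## References

Chen, Y.-L., Dai, C.-S. and Ing, C.-K. High-dimensional model selection via Chebyshev greedy algorithms. Manuscript.

Ing, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. *Annals of Statistics*, **48**, 1959–1980.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, **27**, 538–557.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Somani, R., Gupta, C., Jain, P. and Netrapalli, P. (2018). Support recovery for orthogonal matching pursuit: upper and lower bounds. *Advances in Neural Information Processing Systems*, **31**.

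Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, **57**, 6215–6221.
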